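\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}

\title{Three Squares: A Short Proof of Learner Stationarity in PRAXIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that chooses its own data and regularizers descends an objective that
moves. The PRAXIS paper (arXiv:2610.11803) shows that stochastic gradient descent
(SGD) then keeps its usual average-stationarity bound, up to the cumulative drift
of the objective. We give a simpler proof with the same hypotheses and constants.
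It consists of one pathwise inequality between three sums of squares, followed by
the fact that a variance is at most a second moment. It needs no recursion for
expected objective values and no martingale sum. The ingredients are known and
the earlier proofs are short, so the gain is modest. We also give self-contained
proofs of the companion theorems on drift and archive suppression.
\end{abstract}

\section{Introduction}

Adaptive curricula and self-generated supervision change the training objective
while it is being optimized. The PRAXIS paper \citep{praxis} models this with a
Generator that selects data, an Archive that weights symbolic programs, and a
Learner that runs SGD. It proves a drift bound (its Theorem~5.4), a suppression
bound for archive weights (Theorem~5.12), and an average-stationarity bound
(Theorem~5.14). It does not single one out. We take the last as the main theorem,
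because it is the guarantee about learning and the drift bound serves as its
input. Its proof in that paper adapts the standard analysis of
\citet{gl}, which separates each stochastic gradient into signal and noise and
recombines the resulting moments. Polarization allows that computation to be
replaced by a single comparison.

This note contributes:
i). a two-step proof of the stationarity theorem at full strength;
ii). as a by-product, the same bound with unbiasedness replaced by one scalar
inequality over the whole run;
iii). complete proofs of the other two theorems, including the classical
inequalities behind them.
The claim of a simpler proof concerns i). The arguments in iii) are standard, and
we do not claim to improve on the simplest known ones. No result of the PRAXIS
paper is assumed.

\section{Preliminaries}

The norm $\|\cdot\|$ is Euclidean. A differentiable function on $\R^d$ is
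$L$-smooth if its gradient is $L$-Lipschitz. For probability measures $p,q$, the
total mass of $|p-q|$ is $\|p-q\|_1$. If $p$ has density $r$ with respect to $q$,
then $\KL(p\Vert q)=\E_q[r\log r]$; otherwise $\KL(p\Vert q)=\infty$.
Expectations of nonnegative variables may be infinite.

The main proof uses two elementary identities. The first is polarization,
\begin{equation}\label{eq:polar}
2\langle v,g\rangle=\|v\|^2+\|g\|^2-\|g-v\|^2 .
\end{equation}
The second is the variance formula
$\E[\|g\|^2\mid\mathcal G]=\|v\|^2+\E[\|g-v\|^2\mid\mathcal G]$ for
$v=\E[g\mid\mathcal G]$, of which we need only the consequence
\begin{equation}\label{eq:var}
\E\|g-v\|^2\le\E\|g\|^2 .
\end{equation}

\section{Problem Formulation}

We recall the part of the model that the theorems involve. At time $t$ the
Generator is a distribution $q_t$ on a set $\mathcal U$ of data sources, called
universes. The Archive gives its $m$ programs scores $s_{j,t}$ and weights
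$w_{j,t}$, with
\begin{equation}\label{eq:archive}
s_{j,t+1}=s_{j,t}+\eta_p(U_{j,t}+\xi_{j,t}),\qquad
w_{j,t}=\frac{e^{\beta s_{j,t}}}{\sum_{k=1}^m e^{\beta s_{k,t}}},
\qquad \beta,\eta_p>0 .
\end{equation}
Here $U_{j,t}$ is a utility and $\xi_{j,t}$ is the error in estimating it. For
Learner parameters $\theta\in\Theta$, the augmented loss and the training
objective are
\begin{equation}\label{eq:objective}
L_{\mathrm{aug},t}(\theta,u)=L_{\mathrm{sup}}(\theta,u)
+\lambda\sum_{j=1}^m w_{j,t}\,h_{j,t}(\theta,u),\qquad
F_t(\theta)=\E_{u\sim q_t}L_{\mathrm{aug},t}(\theta,u).
\end{equation}
The term $L_{\mathrm{sup}}$ is the supervised risk, $\lambda>0$, and
$h_{j,t}\in[0,1]$ is the expected gated discrepancy between program $j$ and the
Learner. It depends on $t$ only through the programs and their gates. The
functions $F_t$ are random and may depend on the entire past.

\section{Solution Approach}

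Write $v_t=\nabla F_t(\theta_t)$ and let $g_t$ be its stochastic estimate.
Smoothness and \eqref{eq:polar} show that a step of size $\eta$ lowers $F_t$ by
at least $\eta/2$ times
\[
\|v_t\|^2+(1-\eta L)\|g_t\|^2-\|g_t-v_t\|^2 .
\]
This form of the descent inequality appears in \citet{page}. The first square is
the quantity to be bounded and the last is the noise. Discarding the middle
square would leave the whole noise variance $\sigma^2$ in the final bound. We
keep it. By \eqref{eq:var}, it cancels in expectation at least a fraction
$1-\eta L$ of the noise. What remains is at most $\eta L\sigma^2$, which is
exactly the noise term of the theorem.

\section{Theoretical Analysis}

The statements follow the order of the PRAXIS paper, so the main theorem comes
last (Subsection~\ref{sec:sgd}). The proofs are in Appendix~\ref{app:proofs}, and
each can be read without the others.

\subsection{Movement of the objective}\label{sec:drift}

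\begin{definition}[Drift]\label{def:drift}
Set $\delta_t=\sup_\theta|F_{t+1}(\theta)-F_t(\theta)|$ and
$a_t=\sup_{\theta,u}|L_{\mathrm{aug},t+1}(\theta,u)-L_{\mathrm{aug},t}(\theta,u)|$.
\end{definition}

\begin{theorem}[Drift bound; PRAXIS Theorem 5.4]\label{thm:drift}
Suppose $|L_{\mathrm{aug},t}|\le M$ for all $t$. Then
\[
\delta_t\le M\|q_{t+1}-q_t\|_1+a_t\le M\sqrt{2\KL(q_{t+1}\Vert q_t)}+a_t
\]
whenever the divergence is finite. In particular, $\delta_t\to0$ if the
divergence and $a_t$ both tend to zero. If a step leaves the programs and gates
unchanged, then $a_t\le\lambda\|w_{t+1}-w_t\|_1$.
\end{theorem}

\paragraph{Interpretation.}
This converts limits on Generator and Archive movement into a bound on the drift
term of Theorem~\ref{thm:main}.

\subsection{Suppression of dominated programs}\label{sec:archive}

\begin{definition}[Admissible utility noise]\label{def:noise}
Let $\mu\ge0$ and $\nu>0$. Noise adapted to a filtration $(\mathcal F_t)$ is
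$(\mu,\nu)$-admissible if, for all $i,j,t$ and $z\in\R$, with
$X=\xi_{j,t}-\xi_{i,t}$,
\[
\big|\E[\xi_{j,t}\mid\mathcal F_{t-1}]\big|\le\mu,\qquad
\E\big[e^{z(X-\E[X\mid\mathcal F_{t-1}])}\mid\mathcal F_{t-1}\big]
\le e^{2\nu^2z^2}\qquad\text{a.s.}
\]
\end{definition}

\begin{theorem}[Suppression bound; PRAXIS Theorem 5.12]\label{thm:archive}
Let the Archive follow \eqref{eq:archive} with $(\mu,\nu)$-admissible noise. Fix
a nonempty $\mathcal S\subseteq\{1,\dots,m\}$, a comparator $i(j)\in\mathcal S$
for each $j\notin\mathcal S$, times $T_0\le T$, and $\delta\in(0,1)$. Put
\[
\varepsilon_{j,t}=U_{i(j),t}-U_{j,t},\qquad
\ell=\log\frac{m^2(T-T_0+1)}{\delta},\qquad
\Gamma_t=2\mu(t-T_0)+2\nu\sqrt{2(t-T_0)\ell}.
\]
With probability at least $1-\delta$, every $j\notin\mathcal S$ and
$t\in\{T_0,\dots,T\}$ satisfy
\[
\frac{w_{j,t}}{\sum_{i\in\mathcal S}w_{i,t}}
\le\frac{w_{j,T_0}}{w_{i(j),T_0}}
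\exp\Big(-\beta\eta_p\sum_{\tau=T_0}^{t-1}\varepsilon_{j,\tau}
+\beta\eta_p\Gamma_t\Big).
\]
\end{theorem}

\paragraph{Interpretation.}
A program loses weight against its comparator once its accumulated utility
deficit exceeds the noise allowance $\Gamma_t$.

\subsection{Stationarity of the Learner}\label{sec:sgd}

\begin{theorem}[Main theorem; PRAXIS Theorem 5.14]\label{thm:main}
Let $\Theta=\R^d$, and let every $F_t$ be $L$-smooth and bounded below by a
constant $F_{\min}$. From a given initial state, let
$\theta_{t+1}=\theta_t-\eta g_t$ with $0<\eta\le1/L$. Suppose that $\theta_t$ and
$F_t$ are measurable with respect to a $\sigma$-field $\mathcal G_t$, and that
\[
\text{(i)}\quad \E[g_t\mid\mathcal G_t]=\nabla F_t(\theta_t),\qquad
\text{(ii)}\quad \E\big[\|g_t-\nabla F_t(\theta_t)\|^2\mid\mathcal G_t\big]\le\sigma^2 .
\]
Then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F_t(\theta_t)\|^2
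\le\frac{2\big(F_0(\theta_0)-F_{\min}\big)}{\eta T}+\eta L\sigma^2
+\frac{2}{\eta T}\sum_{t=0}^{T-1}\E\delta_t .
\]
\end{theorem}

\paragraph{Interpretation.}
The total descent available to the Learner is its initial gap plus the drift.
In our proof this accounting is done on each sample path, for arbitrary vectors
$g_t$. Probability enters once, at the end, and only through nonnegative
variables. There is therefore no need to check that objective values or
gradients are integrable.

\begin{remark}[A weaker hypothesis]\label{rem:weak}
The proof uses (i) and (ii) only through
\[
\sum_{t<T}\E\|g_t-\nabla F_t(\theta_t)\|^2
\le\min\Big\{\sum_{t<T}\E\|g_t\|^2,\;T\sigma^2\Big\}.
\]
The same bound thus holds for any estimates that satisfy this inequality, biased
or not, and no $\sigma$-fields are needed.
\end{remark}

\section{Conclusion and Future Work}

The PRAXIS stationarity theorem follows from a pathwise inequality between three
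sums of squares and a comparison of two of their means. As in the original,
smoothness and the conditions on $g_t$ are assumed rather than derived from the
implemented updates. Those updates hold pseudo-labels and gates fixed during
differentiation, which can bias $g_t$. It would be useful to know when they
satisfy the condition of Remark~\ref{rem:weak}.

\appendix
\section*{Appendix}

\section{Related Work}

\textbf{Proofs of Nonconvex Stationarity.}
For a fixed objective, \citet[Theorem~2.1]{gl} substitute signal plus noise into
the descent inequality, expand, and carry a signed martingale term through the
sum. Their result also allows varying steps below $2/L$ and has a better constant
when $\eta L<1$. The PRAXIS proof conditions the descent inequality at each step,
substitutes two moments of $g_t$, bounds the resulting coefficient of the squared
gradient, and telescopes a recursion for $\E F_t(\theta_t)$. Our proof shares the
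smoothness estimate and the telescoping with both, and like Ghadimi and Lan we
sum before taking expectations. In contrast to both, its entire probabilistic
content beyond the variance hypothesis is \eqref{eq:var}.

\medskip\noindent
\textbf{Polarization and Biased Gradients.}
Inequality \eqref{eq:step} below is the descent lemma used by \citet{page}. They
spend its middle square on the error of a recursive gradient estimator, and
their corollary for SGD controls noise with a large minibatch. \citet{as} use
polarization to handle bias. Conditions that ask only for alignment between the
estimate and the gradient appear in \citet{bcn} and \citet{zoo}, and
Remark~\ref{rem:weak} is a time-averaged condition of this kind. The step we add
is to cancel the middle square directly against the noise. We have not seen the
theorem proved this way, although a step so elementary may be known to
specialists.

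\medskip\noindent
\textbf{Moving Objectives and Exponential Weights.}
The sum $\sum_t\delta_t$ is a variation budget in the sense of \citet{bgz}.
\citet{iwakiri} bound average gradient norms for deterministic descent on moving
nonconvex objectives. The Archive update is the Hedge algorithm, whose behavior
under stochastic gaps is studied by \citet{mg}. Our proofs of
Theorems~\ref{thm:drift} and~\ref{thm:archive} use the same decompositions as the
PRAXIS paper. The first includes the familiar derivation of Pinsker's inequality
from the $\ell_1$ strong convexity of negative entropy \citep[cf.][]{bt}. The
second uses the exponential-moment method of \citet{hoeffding} and
\citet{azuma}.

\section{Theory Proofs}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:drift}}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The first inequality follows from
\[
F_{t+1}-F_t=\int L_{\mathrm{aug},t+1}\,d(q_{t+1}-q_t)
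+\int(L_{\mathrm{aug},t+1}-L_{\mathrm{aug},t})\,dq_t .
\]
For the second, let $r=dq_{t+1}/dq_t$. For $0\le s<1$ the function $1-s+sr$ is
positive and has $q_t$-mean one. Cauchy--Schwarz therefore gives
$\E_{q_t}\frac{(r-1)^2}{1-s+sr}\ge(\E_{q_t}|r-1|)^2$. By Taylor's formula for
$x\log x$ at $1$, which remains valid at $x=0$, and Tonelli's theorem,
\[
\KL(q_{t+1}\Vert q_t)=\E_{q_t}[r\log r-r+1]
=\int_0^1(1-s)\,\E_{q_t}\frac{(r-1)^2}{1-s+sr}\,ds
\ge\tfrac12\|q_{t+1}-q_t\|_1^2 .
\]
The limit statement follows. If programs and gates are unchanged, then
$h_{j,t+1}=h_{j,t}\in[0,1]$. The loss in \eqref{eq:objective} then changes by
$\lambda\sum_j(w_{j,t+1}-w_{j,t})h_{j,t}$, whose absolute value is at most
$\lambda\|w_{t+1}-w_t\|_1$.
\end{proof}

\subsection{Proof for Section~\ref{sec:archive}}

\begin{proof}[Proof of Theorem~\ref{thm:archive}]
Let $X_{j,\tau}=\xi_{j,\tau}-\xi_{i(j),\tau}$ and
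$S_{j,t}=\sum_{\tau=T_0}^{t-1}X_{j,\tau}$. By \eqref{eq:archive}, step $\tau$
multiplies $w_j/w_{i(j)}$ by $e^{\beta\eta_p(X_{j,\tau}-\varepsilon_{j,\tau})}$.
Since $\sum_{i\in\mathcal S}w_{i,t}\ge w_{i(j),t}$, the claimed bound holds at
$(j,t)$ whenever $S_{j,t}\le\Gamma_t$. This is automatic for $t=T_0$.

For $n=t-T_0\ge1$, choose $z>0$ with $2\nu^2z^2n=\ell$, so that
$z\Gamma_t=2\mu zn+2\ell$. Definition~\ref{def:noise} gives
$\E[e^{zX_{j,\tau}}\mid\mathcal F_{\tau-1}]\le e^{2\mu z+2\nu^2z^2}$, so
$\E e^{zS_{j,t}}\le e^{2\mu zn+\ell}$ by the tower property. Markov's inequality
yields $\mathbb P(S_{j,t}>\Gamma_t)\le e^{-\ell}$. Summing over $(j,t)$ bounds
the failure probability by $m(T-T_0)e^{-\ell}\le\delta$.
\end{proof}

\subsection{Proof for Section~\ref{sec:sgd}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $v_t=\nabla F_t(\theta_t)$ and, with all sums over $0\le t<T$,
\[
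V=\sum\|v_t\|^2,\qquad W=\sum\|g_t\|^2,\qquad N=\sum\|g_t-v_t\|^2,\qquad
B=F_0(\theta_0)-F_{\min}+\sum\delta_t .
\]

\noindent\textbf{Step 1: The pathwise inequality.}
By $\|\nabla F_t(\theta_t-sg_t)-v_t\|\le Ls\|g_t\|$ and then \eqref{eq:polar},
\begin{align}
F_t(\theta_t)-F_t(\theta_{t+1})
&=\int_0^\eta\langle\nabla F_t(\theta_t-sg_t),g_t\rangle\,ds
\ge\eta\langle v_t,g_t\rangle-\tfrac{L\eta^2}{2}\|g_t\|^2\notag\\
&=\tfrac\eta2\big(\|v_t\|^2+(1-\eta L)\|g_t\|^2-\|g_t-v_t\|^2\big).
\label{eq:step}
\end{align}
The left side is at most $F_t(\theta_t)-F_{t+1}(\theta_{t+1})+\delta_t$. These
terms sum to at most $B$, because $F_T(\theta_T)\ge F_{\min}$. Hence
\begin{equation}\label{eq:path}
V+(1-\eta L)\,W\le\tfrac2\eta B+N .
\end{equation}

\noindent\textbf{Step 2: One expectation.}
By (i) and \eqref{eq:var}, $\E W\ge\E N$. By (ii), $\E N\le T\sigma^2<\infty$.
Every term of \eqref{eq:path} is nonnegative, since $\eta L\le1$. Taking
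expectations therefore gives
\[
\E V\le\tfrac2\eta\,\E B+\E N-(1-\eta L)\,\E N
\le\tfrac2\eta\,\E B+\eta L\,T\sigma^2 .
\]
This is the stated inequality multiplied by $T$.
\end{proof}

\end{document}
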